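# How many reorderings does self-directed learning of halfspaces need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-directed learner sees a pool of unlabeled points and chooses the order in which to predict their labels. We determine how often this order must be revised when the labels come from a halfspace. Let the pool consist of $n$ uniformly random unit vectors in $\mathbb R^d$, with $Cd\le n\le\exp(cd/\log d)$, and put $L=\log(n/d)$. For every $\lambda$ between $C\log L$ and $cL$, the number of orderings needed to make at most $\lambda d$ mistakes is $\Theta(L/\log\lambda)$. The upper bound is attained in polynomial time. The lower bound holds for computationally unbounded learners, on every pool that satisfies two near-orthogonality conditions.

## 1 Introduction

The order in which examples are presented can strongly affect how many of them a learner gets wrong. A curriculum may be fixed before training (Bengio et al., 2009), or recomputed as the model improves (Kumar et al., 2010). Recomputing it requires scoring and sorting the remaining data, so it is natural to ask how often this is necessary.

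Online learning has a model for each extreme. A *best-order* learner commits to one ordering of the pool (Ben-David et al., 1997). A *self-directed* learner may reorder the pool after every label (Goldman and Sloan, 1994). The value of this adaptivity has been studied since the 1990s, mostly through specially constructed concept classes. For halfspaces on the sphere, Diakonikolas et al. (2023) showed that a self-directed learner can make $O(d\log\log n)$ mistakes, against order $d\log n$ in a random order. Their algorithm sorts $\Theta(d\log\log n)$ times. Their results leave open whether one sort would suffice, or whether nearly all of them are needed.

In this paper we find the tradeoff between orderings and mistakes for pools of size up to $\exp(cd/\log d)$.

**Contributions.** Write $L=\log(n/d)$.

- We give a polynomial-time learner that makes at most $\lambda d$ mistakes with $O(L/\log\lambda)$ orderings, for $C\log L\le\lambda\le L$ (Theorem 3.2).
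- We prove that the number $r$ of orderings and the number $M$ of mistakes of any learner satisfy, with high probability,
$$L\le C\Big(\frac Md+r\log\Big(2+\frac{ML}{rd}\Big)\Big)$$
(Theorem 4.1). This applies to random pools on the sphere and on the hypercube.
- The two bounds match up to constant factors (Corollary 4.3). In particular, with $o(L/\log L)$ orderings no learner beats a random order by more than a constant factor. Reaching $Cd\log L$ mistakes takes $\Theta(L/\log\log L)$ orderings.

**Related work.** Ben-David et al. (1995, 1997) compare best-order and self-directed learning. Devulapalli and Hanneke (2024) characterize the self-directed mistake bound and separate the two models for multiclass problems. Kontonis et al. (2023) study the choice of order in linear regression. We are not aware of earlier work on a limited number of reorderings, although the question parallels that of batched bandits (Perchet et al., 2016).

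The closest work is Diakonikolas et al. (2023). From it we take sorting by margin, the use of fresh blocks of data, and the analysis of the projection update of Dunagan and Vempala (2004). The lower bound noted there for learner-chosen orders is $\Omega(d)$. The resampling in our Lemma B.3 is related to perturbation arguments for near-maximizers of Gaussian fields (Ding et al., 2015).

**Notation.** Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote small and large positive constants that may change from line to line. Throughout, we assume
$$C\le L=\log(n/d)\le c\,d/\log d.\tag{1}$$

## 2 Background

The learner is given unit vectors $x_1,\dots,x_n\in\mathbb R^d$. Their labels are $y_i=\operatorname{sign}\langle w,x_i\rangle$ for an unknown target $w$.

**Rounds.** The learner keeps an ordered list of the points that it has not yet predicted. At each step it predicts the label of the first point on the list, and then sees that label. Between steps it may reorder the list. A *round* is the stretch of steps taken under one ordering. We write $r$ for the number of rounds and $M$ for the number of wrong predictions.

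Only the order is restricted. The predictions, the decision to end a round, and each new ordering may depend on the entire pool and on all labels seen so far. Thus $r=1$ is best-order learning and $r\le n$ is self-directed learning.

**The projection update.** Let $u,w$ be unit vectors at angle $\varphi<\pi/2$, and suppose $\langle u,z\rangle>0>\langle w,z\rangle$. Put $u'=u-\langle u,z\rangle z/|z|^2$. Then $\langle u',w\rangle\ge\cos\varphi$ and $|u'|^2=1-\langle u,z\rangle^2/|z|^2$. The angle $\varphi'$ between $u'$ and $w$ therefore satisfies
$$\tan^2\varphi'\le\Big(1-\frac{\langle u,z\rangle^2}{|z|^2\sin^2\varphi}\Big)\tan^2\varphi.\tag{2}$$

**Gaussian concentration.** We use two standard facts about $Z\sim\mathcal N(0,I)$ (Ledoux, 2001). If $f$ is $\beta$-Lipschitz, then $\mathbb P(f(Z)\le\mathbb Ef(Z)-t)\le e^{-t^2/(2\beta^2)}$. For a measurable set $G$, we have $\mathbb P(Z\in G)\,\mathbb P(\operatorname{dist}(Z,G)\ge t)\le e^{-t^2/4}$.

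## 3 Averaged mistakes and algorithmic consequences

In this section the pool is uniform on the sphere and the unit target $w$ is fixed. The learner multiplies each point by an independent $\chi_d$ variable, which preserves its label. We may therefore treat the points as standard Gaussian vectors.

### 3.1 Progress in one round

A confident mistake has a large component in the direction of the current error, together with noise in the other $d-2$ directions. Averaging several mistakes preserves the former and reduces the latter. So it pays to keep an ordering after its first mistake.

> **Algorithm 1 (one round).** Input: a unit vector $u$, a block of $N$ points, an integer $K$.
> 1. Go through the block in decreasing order of $|\langle u,x\rangle|$, predicting $\operatorname{sign}\langle u,x\rangle$. Stop at the $K$th mistake. If the block runs out first, return $u$.
> 2. Let $z$ be the average of $\operatorname{sign}(\langle u,x\rangle)\,x$ over the $K$ mistakes.
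> 3. Return the normalization of $u-\langle u,z\rangle z/|z|^2$.

By (2), the angle to $w$ never increases. We measure it by the *level* $\ell=\log(N\tan\varphi/d)$.

**Lemma 3.1.** *Suppose that the block is independent of $u$, that $\varphi\le\pi/4$, that $1\le K\le d$, and that $\ell\ge C$. Then with probability at least $1/2$,*
$$\tan^2\varphi'\le\frac{32d}{K\ell}\tan^2\varphi.$$

### 3.2 A polynomial-time algorithm

Let $\Lambda_0$ be a large integer constant, and let $\mu\in[2,L]$ be a parameter. For each $i\ge0$ with $L/2^i\ge\Lambda_0$, define
$$\ell_i=\frac L{2^i},\qquad\lambda_i=\max\Big(\Lambda_0,\frac\mu{2^i}\Big),\qquad K_i=\Big\lceil\frac{\lambda_id}{\ell_i}\Big\rceil,\qquad r_i=\Big\lceil\frac{16\ell_i}{\log\lambda_i}\Big\rceil.$$
Let $R=\sum_ir_i$.

> **Algorithm 2.**
> 1. Predict the first $\Lambda_0d$ points arbitrarily. Let $u$ be the normalization of $\sum y_ix_i$ over these points.
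> 2. Form $R$ disjoint blocks of $N=\lfloor n/(2R)\rfloor$ further points. In phase $i=0,1,\dots$, update $u$ by running Algorithm 1 on $r_i$ unused blocks with $K=K_i$.
> 3. Order the $n'$ remaining points at random. Predict the first $\lceil n'/L\rceil$ with $u$. Predict each later point with the maximum-margin homogeneous separator of the points already seen in this round.

**Theorem 3.2.** *Assume (1) and let $C\log L\le\lambda\le L$. For a suitable $\mu$, and with probability at least $0.99$, Algorithm 2 makes at most $\lambda d$ mistakes. It uses at most $CL/\log\lambda$ rounds.*

Lemma 3.1 and Theorem 3.2 are proved in Appendix A.

### 3.3 Comparison to existing algorithms

The learner of Diakonikolas et al. (2023) corresponds to $K=1$, and its number of rounds grows at least linearly with $d$. The number of rounds in Algorithm 2 depends only on $n/d$ and $\lambda$. For example, when $n=d^2$, both learners can make $O(d\log\log d)$ mistakes. Theirs uses $\Theta(d\log\log d)$ rounds, and Algorithm 2 uses $O(\log d/\log\log\log d)$.

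## 4 Round complexity

Our main result is a matching lower bound. It holds for a fixed pool under two conditions. Let $\alpha\in(0,1)$ be a constant and put $D=\lfloor\alpha d/L\rfloor$.

**Condition 1 (Small sets).** The Gram matrix of any set of at most $D$ pool points has all its eigenvalues in $[1/2,3/2]$.

**Condition 2 (Large sets).** For any set $T$ of at most $\alpha d$ pool points, there are orthonormal vectors $(e_i)_{i\in T}$ with $\sum_{i\in T}|x_i-e_i|^2\le|T|/100$.

**Theorem 4.1.** *Assume (1) and Conditions 1–2, and let $w\sim\mathcal N(0,I_d)$. For every randomized learner, with probability at least $1-e^{-cd/L}$,*
$$L\le C\Big(\frac Md+r\log\Big(2+\frac{ML}{rd}\Big)\Big).\tag{3}$$
*The constants here and in (1) depend only on $\alpha$.*

Random pools satisfy both conditions.

**Proposition 4.2.** *Let the pool consist of independent copies of a unit vector $x$ such that $\mathbb Exx^T=I/d$ and $\mathbb Ee^{\langle z,x\rangle}\le e^{B|z|^2/(2d)}$ for all $z$. Under (1), Conditions 1–2 hold with probability at least $1-e^{-cd}$. The value of $\alpha$ and all other constants depend only on $B$.*

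The uniform distributions on the sphere and on $\{\pm d^{-1/2}\}^d$ satisfy these hypotheses with $B=1$. Theorem 4.1 and Proposition 4.2 are proved in Appendices B and C.

**Corollary 4.3.** *Assume (1), let the pool be uniform on the sphere, and let $C\log L\le\lambda\le cL$. Let $r^*$ be the least number such that some learner, for every fixed target, uses at most $r^*$ rounds and makes at most $\lambda d$ mistakes with probability at least $2/3$. Then*
$$r^*=\Theta\Big(\frac{\log(n/d)}{\log\lambda}\Big).$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, apply (3) to a random target. When $M\le\lambda d\le cLd$, the term $M/d$ can be absorbed into the left side. Then $s=L/r$ satisfies $s\le C\log(2+\lambda s)\le C\log\lambda+C\log(2+s)$, so $s\le C\log\lambda$. ∎

**Outline of the lower bound.** We track the scale $\sigma$ at which only about $d/L$ of the points predicted so far lie within distance $\sigma$ of the target hyperplane. If the target is perturbed below this scale, only $e^{O(d/L)}$ orderings are plausible for the next round. We can take a union bound over these orderings.

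Under a fixed ordering, points cannot accumulate just outside a band around the hyperplane without many of them entering it. Once $k$ points have entered, with $d/L\lesssim k\lesssim d$, the learner has made $\Omega(k)$ mistakes. A round with $m\le cd$ mistakes can therefore reduce $\sigma$ only by a factor $O(1+mL/d)$. Over the whole run, $\sigma$ must fall by a factor $e^{\Omega(L)}$.

**Range of $n$.** Some upper limit on $n$ is necessary. For fixed $d$ and $n\to\infty$, the learner of Diakonikolas et al. (2023) has $r,M=O(\log\log n)$, which violates (3).

## 5 Discussion

For random pools in high dimension, the benefit of choosing the order comes from revising it. With $o(L/\log L)$ rounds, every learner makes $\Omega(dL)$ mistakes. With $O(L/\log L)$ rounds, $dL^{0.01}$ mistakes suffice for large $L$. The lower bound allows the predictions to change at every step, whereas Algorithm 2 keeps its hypothesis fixed within every round except the last.

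We have not determined the tradeoff for pools larger than $\exp(cd/\log d)$. Sufficiently large pools contain nearly parallel points, and the answer there takes a different form. The case of noisy labels also remains open.

## Appendix A. Proof of Theorem 3.2

*Proof of Lemma 3.1.* Write $u=w\cos\varphi+e\sin\varphi$ with $e$ a unit vector orthogonal to $w$, and put $\tau=\tan\varphi\le1$. Decompose each point as
$$\operatorname{sign}(\langle u,x\rangle)\,x=-\gamma\tau w+(b+\gamma)e+\xi,\qquad\xi\perp w,e.$$
Then $|\langle u,x\rangle|=b\sin\varphi$, and the point is a mistake exactly when $\gamma>0$. The vector $\xi$ is standard Gaussian and independent of $(b,\gamma)$. The pair $(b,\gamma)$ has density
$$\frac\tau\pi\exp\Big(-\frac{(b+\gamma)^2+\tau^2\gamma^2}2\Big),\qquad b>0.$$

Let $b_0^2=\ell/2$. Integrating over $[b_0,b_0+1]\times[0,1]$ gives $\mathbb P(b\ge b_0,\gamma>0)\ge c\tau e^{-b_0^2}$. The block therefore contains at least $cde^{\ell/2}\ge100d$ such points in expectation. By Chebyshev's inequality it contains at least $K$ of them with probability at least $0.9$. In that case the first $K$ mistakes all have $b\ge b_0$.

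Condition on all the values $b$ and on the signs of all the $\gamma$. This determines the selected points. The density of each selected $\gamma$ is $e^{-b_0\gamma}$ times a decreasing function, so $\gamma$ is stochastically dominated by an exponential variable of rate $b_0$. Writing bars for averages over the selected points, we obtain
$$\mathbb E\bar\gamma\le1/b_0,\qquad\mathbb E\bar\gamma^2\le2/b_0^2,\qquad\mathbb E|\bar\xi|^2\le d/K.$$
Since $|z|^2=\tau^2\bar\gamma^2+(\bar b+\bar\gamma)^2+|\bar\xi|^2$, the factor in (2) is
$$1-\frac{\bar b^2}{|z|^2}\le\frac{2\bar\gamma}{b_0}+\frac{2\bar\gamma^2+|\bar\xi|^2}{b_0^2}.$$
Its expectation is at most $4d/(Kb_0^2)=8d/(K\ell)$. By Markov's inequality, it is at most $32d/(K\ell)$ with probability at least $3/4$. ∎

*Proof of Theorem 3.2.* In Step 1, the average of $y_ix_i$ has mean $\sqrt{2/\pi}\,w$ and total variance at most $1/\Lambda_0$. Hence $\varphi\le\pi/4$ with probability at least $0.999$, and then $\ell\le L$.

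*Progress in Step 2.* We have $\lambda_i\le\ell_i$, so $K_i\le d$. Suppose phase $i$ starts with $\ell\le\ell_i$. While $\ell>\ell_i/2$, each round multiplies $\tan^2\varphi$ by at most $64/\lambda_i\le\lambda_i^{-1/2}$, with conditional probability at least $1/2$. Such a round lowers $\ell$ by at least $\frac14\log\lambda_i$. By Hoeffding's inequality, the phase ends with $\ell\le\ell_i/2$ except with probability $e^{-r_i/8}\le e^{-2\ell_i/\log\ell_i}$. These probabilities sum to at most $0.001$ when $\Lambda_0$ is large.

*Cost of Step 2.* Phases with $2^i\le\sqrt\mu$ use $O(L/\log\mu)$ rounds in total, and the others use $O(L/\sqrt\mu)$. Thus $R\le CL/\log\mu$. Since $L\le d$, the number of mistakes is at most
$$\sum_ir_iK_i\le Cd\sum_i\lambda_i\le Cd(\mu+\log L).$$
At the end $\ell\le\Lambda_0$, so $\tan\varphi\le Cd/N\le CdL/n$.

*Step 3.* The regions on which homogeneous halfspaces disagree with $w$ form a class of VC dimension $d$. By the relative deviation bound (Vapnik, 1998), with probability at least $0.999$, every such region of measure $p$ contains at most $2np+CdL$ pool points. Hence $u$ mislabels at most $CdL$ points. The first $\lceil n'/L\rceil$ predictions therefore cost $O(d)$ mistakes in expectation.

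The maximum-margin separator of $t$ points is determined by at most $d$ of them. A later mistake at position $t$ implies that removing the $t$th point changes this separator. By symmetry, this has probability at most $d/t$. Summing over $\lceil n'/L\rceil<t\le n'$ gives at most $d\log L$. By Markov's inequality, Step 3 makes $O(d\log L)$ mistakes with probability at least $0.999$.

Altogether $M\le C_1d(\mu+\log L)$ for a constant $C_1$. Taking $\mu=\lambda/(2C_1)$ proves the theorem. ∎

## Appendix B. Proof of Theorem 4.1

We first count the orderings that are plausible near a given target (B.1), and prove a lemma about Gaussian perturbations (B.2). We use these to establish three properties of a round (B.3), and then sum over rounds (B.4).

By conditioning on its coins, we may assume that the learner is deterministic. We extend it arbitrarily to label sequences that no halfspace produces. A *history* is a sequence of index–label pairs in which the indices are those chosen by the learner. Let $h_t$ be the history after $t$ steps under the target $w$. Put $g_i=\langle x_i,w\rangle$ and
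$$W_t(\theta)=\sum_{i\in h_t}e^{-g_i^2/\theta^2}.$$
This is nondecreasing in $t$ and in $\theta$, and it grows by at most $1$ per step. The scales $\theta,\theta'$ in the lemmas below range over $\Theta=\{2^{-j}:0\le j\le d\}$.

Call an event *rare* if its probability is at most $d^Ce^{-cD}$. A union of $d^{O(1)}$ rare events is rare. We choose the constants in (1) last, so that $D$ is at least a large multiple of $\log d$. Rare events then have probability at most $e^{-cd/L}$.

Let $\kappa=2\lfloor\varepsilon D\rfloor$, where $\varepsilon$ is a small constant fixed in B.3. Step $t$ is *fresh at scale $\theta$* if it belongs to one of the first $d$ rounds, and the ordering of that round was chosen at a time $s$ with $W_s(\theta)\le\kappa$. Freshness at one scale implies freshness at all smaller scales.

The *plan* of a round is the permutation of the pool consisting of the points already predicted, followed by the new list. If step $t$ belongs to the round, then the first $t$ points of the plan are the points of $h_t$.

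For $Z\sim\mathcal N(0,I_d)$, write $Z_i=\langle x_i,Z\rangle$. If $|S|\ge D$, then splitting $S$ into blocks of size at most $D$ and applying Condition 1 gives
$$\sum_{i\in S}\langle x_i,z\rangle^2\le\frac{3|S|}D|z|^2\qquad\text{for all }z.\tag{4}$$

### B.1 Counting histories

For $\rho\le1/4$, the *center at scale $\rho$* is
$$v=(1-\rho^2)w+\rho\sqrt{1-\rho^2}\,Z,$$
with $Z$ independent of $w$. Given $v$, the law of $w$ is $\mathcal N(v,\rho^2I)$.

We will bound the probability of a set $A$ of targets by constructing sets $A_v$. Computing $\mathbb P(w\in A_v)$ in two ways shows that
$$\left.\begin{aligned}&\mathbb P(w\in A_v\mid w)\ge\tfrac12\ \text{ for all }w\in A\\&\mathbb P(w\in A_v\mid v)\le\eta\ \text{ for all }v\end{aligned}\right\}\ \Longrightarrow\ \mathbb P(A)\le2\eta.\tag{5}$$

Put $a_i=\langle x_i,v\rangle/\rho$ and $\psi(z)=e^{-z|z|/4}$. The *cost* of a history, or of part of one, is
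$$\Psi_v(h)=\sum_{(i,y)\in h}\psi(ya_i).$$

**Lemma B.1.**

*(a) For fixed $w$ and $t$, we have $\Psi_v(h_t)\le30W_t(4\rho)$ with probability at least $0.9$ over $v$.*

*(b) For fixed $v$, a prefix-free family of histories has at most $e^V$ members of cost at most $V$.*

*(c) For fixed $v$ and $k\ge1$, a history has at most $\exp(2k^{1/3}V^{2/3})$ continuations of a given length that have cost at most $V$ and contain at most $k$ mistakes.*

*Proof.* (a) Given $w$, we have $y_ia_i=b-\zeta$, where $b=(1-\rho^2)|g_i|/\rho$ and $\zeta$ is a centered Gaussian of variance at most $1$. A Gaussian integral gives $\mathbb Ee^{-(b-\zeta)^2/4}\le e^{-b^2/6}$. When $\zeta>b$ we have $(\zeta-b)^2\le\zeta^2-b^2$, so
$$\mathbb E\big[e^{(\zeta-b)^2/4};\,\zeta>b\big]\le\sqrt2\,e^{-b^2/4}.$$
Hence $\mathbb E\psi(y_ia_i)\le3e^{-b^2/6}\le3e^{-g_i^2/(4\rho)^2}$. Sum over $i$ and apply Markov's inequality.

(b) Run the learner on artificial random labels, giving point $i$ the label $y$ with probability $1/(1+\psi(ya_i))$. These two probabilities sum to one because $\psi(-z)=1/\psi(z)$. A history of cost at most $V$ occurs with probability at least $e^{-V}$. The members of a prefix-free family are disjoint events.

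(c) Let $\beta=(k/V)^{1/3}$. Now use the probability $1/(1+\beta\psi(ya_i))$ when $y$ is the learner's prediction, and $1/(1+\psi(ya_i)/\beta)$ otherwise. These also sum to one. Apply $\log(1+z)\le z$ to the correct predictions. Apply $\log(1+z)\le\sqrt z$ and Cauchy–Schwarz to the mistakes. Each continuation in question then has negative log-probability at most $\beta V+\sqrt{kV/\beta}=2k^{1/3}V^{2/3}$. ∎

Let $\Pi(v)$ be the set of plans that the learner chooses, in one of its first $d$ rounds, after a history of cost at most $30\kappa$. For each $j$, the histories at which round $j$ begins form a prefix-free family. Lemma B.1 therefore gives
$$|\Pi(v)|\le d\,e^{30\kappa}.\tag{6}$$
It also shows that if step $t$ is fresh at scale $4\rho$, then its plan belongs to $\Pi(v)$ with probability at least $0.9$ given $w$.

### B.2 A perturbation lemma

**Lemma B.2.** *There is a power of two $H\ge4$, and for each $\delta\in(0,1]$ a constant $C_\delta\ge7$, with the following property. Let $k\ge D$, and let real numbers $(b_i)_{i\in S}$ satisfy*
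$$\sum_{i\in S}e^{-(Hb_i/4)^2}\ge C_\delta k.$$
*Then the event that fewer than $k$ indices $i\in S$ satisfy $|b_i+Z_i|\le\delta$ is rare, with constants depending on $\delta$.*

*Proof.* We first prove a one-step claim. Let $|S'|\ge D$, and let $I_i\subset[-2,2]$ be intervals of length $\delta$. We claim that, outside a rare event, at least $p_\delta|S'|$ indices $i\in S'$ have $Z_i\in I_i$, where $p_\delta>0$ depends only on $\delta$.

Choose $p_\delta$ so that a standard Gaussian lies in the middle third of any such interval with probability at least $4p_\delta$. Let $G$ be the set of $Z$ for which at least $2p_\delta|S'|$ of the $Z_i$ lie in their middle thirds. Then $\mathbb P(Z\in G)\ge2p_\delta$. By (4), a displacement of squared norm at most $p_\delta\delta^2D/27$ changes at most $p_\delta|S'|$ of the $Z_i$ by more than $\delta/3$. By Gaussian concentration, $Z$ is within such a displacement of $G$ except with probability $e^{-p_\delta\delta^2D/108}/(2p_\delta)$. This proves the claim.

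Put $p=p_1$, $\beta=1/(2\log(1/p))$ and $C_\delta=7/(p\,p_\delta)$. Choose $H\ge4\sqrt{2/\beta}$. For integers $q\ge1$, let $Q_q$ be the number of $i\in S$ with $|b_i|\le4q/H$. The hypothesis gives $\sum_qQ_qe^{-(q-1)^2}\ge C_\delta k$. Since $\sum_qe^{q^2/2-(q-1)^2}<7$, some $q$ satisfies
$$Q_q\ge e^{q^2/2}\,k/(p\,p_\delta).$$
In particular $q^2\le2\log n\le2d$.

Let $J=\lceil\beta q^2\rceil$ and $s=1/\sqrt{2J}$. Write
$$Z=s(Z^{(1)}+\dots+Z^{(J)})+Z^{(0)}/\sqrt2$$
with independent standard Gaussian vectors. Start each of the $Q_q$ indices at position $b_i$, and add the increments $sZ_i^{(j)}$ one at a time. At each stage, retain an index if its increment points toward zero and has size in $[s,2s]$. At position zero, choose either direction.

By the claim, at least a fraction $p$ is retained at each stage, outside a rare event. The claim applies throughout, because $p^JQ_q\ge pe^{-q^2/2}Q_q\ge k/p_\delta\ge D$.

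A retained index at distance $z$ from zero moves to distance at most $\max(z-s,2s)$. Since $Js=\sqrt{J/2}\ge4q/H$, every retained index ends within $2s\le\sqrt2$ of zero. For each of them, there is an interval of length $\delta$ in $[-2,2]$ such that $|b_i+Z_i|\le\delta$ whenever $Z_i^{(0)}$ lies in it. One more application of the claim yields at least $k$ such indices. ∎

### B.3 Three properties of a round

We use Lemma B.2 only for $\delta\in\{1/10,1/H,1/H^2\}$. Fix $\varepsilon\le1/2$ so small that its failure probabilities, and also $e^{-D/200}$, remain of the form $d^Ce^{-cD}$ after multiplication by the bound in (6).

The first property says that points cannot accumulate just outside a band.

**Lemma B.3.** *Outside a rare event, every step $t$ that is fresh at a scale $\theta$ satisfies*
$$W_t(\theta/H)\le C\big(W_t(\theta/H^2)+D\big).$$

*Proof.* Let $\delta=1/H^2$. Fix $\theta$ and a power of two $k\in[D,4n]$. There are $d^{O(1)}$ such pairs. Let $A$ be the set of targets for which some step $t$, fresh at $\theta$, satisfies
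$$W_t(\theta/H^2)\le k\quad\text{and}\quad W_t(\theta/H)\ge3C_\delta k.$$
It suffices to show that $A$ is rare.

Use the center at scale $\rho=\theta/4$. For a permutation $\pi$, define
$$E_{\pi,t}=\Big\{w':\ \sum_{j\le t}\exp\big(-H^4\langle x_{\pi(j)},w'\rangle^2/\theta^2\big)\le k\Big\}.$$
For fixed $\pi$, these sets decrease with $t$.

Fix $w\in A$, with witness $t$ and plan $\pi$. Then $w\in E_{\pi,t}$. Draw $v$, and then draw $w'\sim\mathcal N(v,\rho^2I)$. Given $w$, we can write $w'=(1-\rho^2)w+sZ$ with $s=\rho\sqrt{2-\rho^2}\in[\rho,2\rho]$. Thus $\langle x_i,w'\rangle/s=b_i+Z_i$ with $|b_i|\le|g_i|/\rho$, and
$$\sum_{i\in h_t}e^{-(Hb_i/4)^2}\ge W_t(\theta/H)\ge3C_\delta k.$$
By Lemma B.2, at least $3k$ points of $h_t$ satisfy $|\langle x_i,w'\rangle|\le s\delta\le\theta/H^2$, except with probability $\eta=d^Ce^{-cD}$. Each such point contributes at least $1/e$ to the sum that defines $E_{\pi,t}$. Hence $\mathbb P(w'\in E_{\pi,t}\mid w)\le\eta$. By Markov's inequality, with probability at least $0.9$ over $v$, the set $E_{\pi,t}$ has $\mathcal N(v,\rho^2I)$-measure at most $10\eta$.

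Let $A_v$ be the union of all the sets $E_{\pi,t}$ with $\pi\in\Pi(v)$ whose $\mathcal N(v,\rho^2I)$-measure is at most $10\eta$. Every $w\in A$ lies in $A_v$ with probability at least $0.8$. Since the sets are nested for each $\pi$, the measure of $A_v$ is at most $10\eta|\Pi(v)|$. Apply (5) and (6). ∎

The second property says that filling a band costs mistakes. Fix any collection of at most $d^2$ stopping times of the run.

**Lemma B.4.** *There are constants $c_2,C_2$, independent of the collection, such that the following holds outside a rare event. Let $\tau$ be one of the stopping times. Suppose that steps $\tau+1,\dots,t$ lie in one round, are fresh at scale $\theta$, and contain $m$ mistakes. If $k:=W_\tau(\theta)+m+D\le c_2d$, then*
$$W_t(\theta/H^2)\le C_2k.$$

*Proof.* Round $k$ up to a power of two, and fix $(\tau,\theta,k)$. There are $d^{O(1)}$ such triples. Let $\delta=1/10$, let $\Lambda$ be a large integer constant, and put $N=\Lambda k$. We take $c_2=\alpha/(2\Lambda)$, so that $D\le N\le\alpha d$.

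Let $A$ be the set of targets that lie outside the rare event of Lemma B.3, and for which some $t$ as in the statement has $W_t(\theta/H^2)\ge C_\delta N$. We show that $A$ is rare.

For $w\in A$, replace $t$ by the first time at which this inequality holds. This time is still greater than $\tau$, and $W_t(\theta/H^2)\le C_\delta N+1$. By Lemma B.3, $W_t(\theta/H)\le C'N$, with $C'$ independent of $\Lambda$.

Use the center at scale $\rho=\theta/(4H)$. Given $w\in A$, each of the following holds with probability at least $0.9$.

1. The plan of step $t$ belongs to $\Pi(v)$.
2. $\Psi_v(h_\tau)\le30k$.
3. $\Psi_v(h_t)\le30C'N$.
4. At least $N$ points of $h_t$ have $|a_i|\le1/10$.

The first three follow from Lemma B.1. For the fourth, write $a_i=\sqrt{1-\rho^2}\,(b_i+Z_i)$ with $|b_i|\le|g_i|/\rho$. Then $\sum_{i\in h_t}e^{-(Hb_i/4)^2}\ge W_t(\theta/H^2)$, so Lemma B.2 applies.

Now fix $v$, and a plan $\pi\in\Pi(v)$ containing at least $N$ points with $|a_i|\le1/10$. Let $T$ consist of the first $N$ such points, and let $t'$ be the position of the last one. Consider the histories formed as follows. Take a history that ends at the stopping time $\tau$ and has cost at most $30k$. Continue it to time $\max(\tau,t')$, with at most $k$ further mistakes and further cost at most $30C'N$. Among these histories, keep those that label all of $T$, and let $\mathcal Y\subset\{\pm1\}^T$ be the set of resulting labelings. By Lemma B.1,
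$$\log|\mathcal Y|\le30k+2k^{1/3}(30C'N)^{2/3}\le N/200$$
when $\Lambda$ is large.

Let $A_v$ be the set of targets whose labeling of $T$ lies in $\mathcal Y$, for some such plan $\pi$. By items 1–4, every $w\in A$ lies in $A_v$ with probability at least $0.6$.

It remains to bound the measure of $A_v$. Fix $\pi$ with $\mathcal Y$ nonempty. Given $v$, write $w=v+\rho Z$ for a new standard Gaussian $Z$. The label of $i\in T$ is $y_i=\operatorname{sign}(a_i+Z_i)$, so $|Z_i|-y_iZ_i\le0.2$. If this labeling lies in $\mathcal Y$, then
$$f(Z):=\sum_{i\in T}|Z_i|-\max_{y\in\mathcal Y}\sum_{i\in T}y_iZ_i\le0.2N.$$
Let $e_i$ be the vectors from Condition 2. The variables $\langle e_i,Z\rangle$ are independent standard Gaussians, so
$$\mathbb E\max_{y\in\mathcal Y}\sum_{i\in T}y_iZ_i\le\sqrt{2N\log|\mathcal Y|}+\sum_{i\in T}|x_i-e_i|\le0.2N.$$
Thus $\mathbb Ef\ge(\sqrt{2/\pi}-0.2)N\ge0.59N$. By (4) and Cauchy–Schwarz, $f$ is $N\sqrt{12/D}$-Lipschitz. Hence $\mathbb P(f\le0.2N)\le e^{-D/200}$. Sum over $\pi\in\Pi(v)$ and apply (5). ∎

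The third property says that narrowing a band reduces its contents proportionally.

**Lemma B.5.** *Outside a rare event, if step $t$ is fresh at scale $\theta$ and $\theta'\le\theta$, then*
$$W_t(\theta')\le\max\Big(\kappa,\ C\frac{\theta'}\theta W_t(\theta)\Big).$$

*Proof.* We may assume $\theta'\le\theta/4$ and $W_t(\theta)>\kappa$. Fix $\theta$, $\theta'$ and a power of two $k\in[1,2n]$. Put
$$\rho=\theta/4,\qquad\beta=\theta'/\rho\le1,\qquad z=\max(\kappa,\,60e^{100}\beta k).$$
Let $A$ be the set of targets for which some step $t$, fresh at $\theta$, has $W_t(\theta)\le k$ and $W_t(\theta')\ge z$. It suffices to show that $A$ is rare.

Use the center at scale $\rho$. For $\pi\in\Pi(v)$, let $S$ be the longest prefix of $\pi$ with $\sum_{i\in S}e^{-a_i^2/4}\le30k$. Put $\phi_i=e^{-g_i^2/\theta'^2}$. Let $A_v$ be the set of targets with $\sum_{i\in S}\phi_i\ge z$ for some $\pi\in\Pi(v)$. Since $\psi(\pm a_i)\ge e^{-a_i^2/4}$, Lemma B.1 shows that every $w\in A$ lies in $A_v$ with probability at least $0.8$.

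Let $p=\kappa/2$, and let $T\subset S$ have size $p$ and Gram matrix $G$. Given $v$, the vector $(g_i/\rho)_{i\in T}$ has law $\mathcal N(a_T,G)$. By Condition 1,
$$\mathbb E\Big[\prod_{i\in T}\phi_i\,\Big|\,v\Big]=\det(I+2G/\beta^2)^{-1/2}\,e^{-\langle a_T,(\beta^2I+2G)^{-1}a_T\rangle}\le\prod_{i\in T}\beta e^{-a_i^2/4}.$$
So the sum of $\prod\phi_i$ over ordered $p$-tuples of distinct elements of $S$ has mean at most $(30\beta k)^p$.

Each $\phi_i$ lies in $[0,1]$. If $\sum_{i\in S}\phi_i\ge z$, the sum over tuples is therefore at least $z(z-1)\cdots(z-p+1)\ge(z/2)^p$. By Markov's inequality, this has probability at most $e^{-100p}=e^{-50\kappa}$. By (5) and (6), $\mathbb P(A)\le2de^{-20\kappa}$. ∎

### B.4 Proof of Theorem 4.1

*The final scale.* Apply Lemma B.2 with $b_i=0$, $\delta=1/H$ and $Z=w$. It gives $W_n(1/H)\ge cn$ outside a rare event.

The function $W_n$ does not depend on the learner. We may therefore apply Lemma B.3 to a one-round learner, whose steps are fresh at every scale. This gives
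$$W_n(H^{-j-1})\ge W_n(H^{-j})/C-D\qquad\text{for }1\le j\le L.$$
As long as $W_n(H^{-j})\ge2CD$, each increase of $j$ loses a factor of at most $2C$. Since $n\ge De^L$, there is a constant $c_0\in(0,1)$ such that, outside a rare event,
$$W_n(\theta)>D\ge\kappa\qquad\text{for all }\theta\ge e^{-c_0L}.\tag{7}$$

*Segments.* Inequality (3) is trivial if $r>L$ or $M>dL$, so consider runs in which neither holds. Put $m_*=\lfloor c_2d/3\rfloor$, which is at least $D$ by (1). Cut each round into *segments* after every $m_*$th mistake of that round. There are at most $r+M/m_*\le d^2$ segments. The times at which they begin are stopping times, and we use these in Lemma B.4. From now on, exclude all the rare events above.

Suppose a segment runs from time $\tau$ to time $t$, is fresh at scale $\theta$, and contains $m'$ mistakes. If $k=W_\tau(\theta)+m'+D\le3m_*$, then Lemmas B.4 and B.5 give
$$W_t(\theta')\le\max(\kappa,\ Ck\,\theta'/\theta)\qquad\text{for }\theta'\le\theta/H^2.\tag{8}$$

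*One round.* Suppose a round contains $m$ mistakes and begins at a time $s$ with $W_s(\sigma)\le\kappa$. All its steps are then fresh at every scale up to $\sigma$. Start with $\theta=\sigma$, and maintain the inequality $W_\tau(\theta)\le m_*$ at the beginning $\tau$ of each segment. By (8), dividing $\theta$ by a constant after each segment preserves this inequality.

In the last segment we have $k\le3(m+D)$. Indeed, if it is the only segment then $k\le\kappa+m+D$. Otherwise $m\ge m_*$ and $k\le3m_*$. By (8), dividing $\theta$ by a power of two that is at most $Ck/\kappa\le C(1+m/D)$ brings the count down to $\kappa$. The round therefore ends at a time $t$ with $W_t(\sigma')\le\kappa$, where
$$\log\frac\sigma{\sigma'}\le C\Big(1+\frac md\Big)+\log\Big(1+\frac mD\Big).\tag{9}$$

*All rounds.* Begin with $\sigma=1$, for which $W_0(1)=0$. Let $m_1,\dots,m_r$ be the numbers of mistakes in the rounds. Suppose the right sides of (9) sum to less than $c_0L$. Then every scale used above exceeds $e^{-c_0L}$ and so lies in $\Theta$. The final scale contradicts (7). By concavity of the logarithm, we conclude that
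$$c_0L\le C\Big(r+\frac Md\Big)+\sum_{j=1}^r\log\Big(1+\frac{m_j}D\Big)\le C\Big(r+\frac Md\Big)+r\log\Big(1+\frac M{rD}\Big).$$
Since $D\ge\alpha d/(2L)$, this implies (3). ∎

## Appendix C. Proof of Proposition 4.2

For Condition 1 we use the restricted isometry theorem for independent isotropic sub-Gaussian columns of equal norm (Vershynin, 2012, Theorem 5.65). It states that if $d\ge C_BD\log(en/D)$, then Condition 1 holds with probability at least $1-2e^{-c_Bd}$. Here $D\log(en/D)\le\alpha d\,(3+\log(1/\alpha))$, so the hypothesis holds for small $\alpha$.

For Condition 2, let $P$ be the projection onto a fixed subspace of dimension $j$, and let $\zeta$ be a standard Gaussian vector in that subspace. Then
$$\mathbb Ee^{d|Px|^2/(4B)}=\mathbb Ee^{\sqrt{d/(2B)}\,\langle\zeta,x\rangle}\le\mathbb Ee^{|\zeta|^2/4}=2^{j/2}.$$
Fix $k$ pool points, and apply Gram–Schmidt to obtain $e_1,\dots,e_k$. If a residual vanishes, choose any unit vector orthogonal to the earlier ones. Let $P_i$ be the projection onto the span of $e_1,\dots,e_{i-1}$. It is independent of $x_i$, and
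$$|x_i-e_i|^2=2-2\sqrt{1-|P_ix_i|^2}\le2|P_ix_i|^2.$$
Successive conditioning and Markov's inequality give
$$\mathbb P\Big(\sum_i|x_i-e_i|^2>\frac k{100}\Big)\le2^{k^2/2}e^{-dk/(800B)}.$$
There are at most $n^k$ choices of the points. For $k\le\alpha d$, with $\alpha$ and the constant $c$ in (1) small enough, the union bound is at most $e^{-dk/(1600B)}$. Summing over $k\ge1$ completes the proof. ∎
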